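\documentclass[12pt,a4paper]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Fb}{\overline F}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The smallest eigenvalue for non-linear processes]{The smallest eigenvalue of sample covariance matrices of stochastic volatility and GARCH processes with infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

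\begin{abstract}
We determine how serial dependence affects the smallest non-trivial eigenvalue of $\bX\bX^\T$. The rows of the $p\times n$ matrix $\bX$, where $\log p\asymp\log n$, are independent copies of a stationary process with independent symmetric signs. The process is jointly regularly varying with index $\alpha\in(0,2)$ and satisfies geometric mixing and anti-clustering conditions. If $n/p\to\gamma\in[0,1)$, the dependence enters the first order asymptotics through one constant $\kappa$, which measures the lightest tail among normalized linear combinations of the process. For stochastic volatility models with Gaussian noise $\kappa=1$, however strongly the volatility clusters. For Gaussian GARCH processes of any order with positive coefficients $\kappa<1$, and the bottom singular vector does not concentrate on a single time point. If $p/n\to0$, the place of $\kappa$ is taken by the cluster index, which also governs the largest eigenvalues.
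\end{abstract}
\keywords{Random Matrix Theory, heavy tails, dependent entries, smallest eigenvalue, stochastic volatility, GARCH}
\maketitle

\section{Introduction}

Many procedures of multivariate statistics, such as least squares, whitening and minimum variance portfolio selection, invert a sample covariance matrix on its range. Their stability depends on the last principal component. Let the data form a $p\times n$ matrix $\bX$, with dimension $p$ and sample size $n$. The matrix $\bX\bX^\T$ has rank at most $n\wedge p$, and we write $\lmin$ for its $(n\wedge p)$-th largest eigenvalue.

Financial returns are heavy-tailed and depend on their past in a non-linear way. Extending work on linear processes \cite{DPS}, Davis and Pfaffel \cite{DP} therefore took the rows of $\bX$ to be independent copies of a stochastic volatility or GARCH process $(X_t)$ with tail index $\alpha<2$ and normalizing sequence $(a_n)$. They showed that if
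\begin{equation}\label{LD}
pP\Big(\sum_{t=1}^nX_t^2>a_{np}^2x\Big)\to bx^{-\alpha/2},\qquad x>0,
\end{equation}
and $p=O(n^\beta)$, with $\beta<(2-\alpha)/(\alpha-1)$ when $\alpha>1$, then the eigenvalues of $a_{np}^{-2}\bX\bX^\T$ converge to a Poisson process with mean $bx^{-\alpha/2}$ on $(x,\infty)$. So the top of the spectrum sees the dependence only through $b$. See \cite{BCHJ,HM} for later work on the largest eigenvalues under dependence.

The lower end of the spectrum has been studied for independent and identically distributed (iid) entries. The case of finite variance is settled in \cite{BY,Tik1}. For symmetric entries with tails of order $x^{-\alpha}$, $\alpha<2$, and $p/n$ tending to a limit larger than one, Bao, Lee and Xu \cite{BLX} proved that $\lmin=O_P(n^{2/\alpha}(\log n)^{1-2/\alpha})$. Han \cite{Han} gave a lower bound which differs by a power of $\log n$, and conjectured that the upper bound has the right order. We know of no corresponding result for time series with infinite variance. In this paper we ask which feature of the dependence determines $\lmin$, and whether it can tell the two models of \cite{DP} apart.

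In Section \ref{sec:general} we answer the first question for sign-symmetric, regularly varying processes under mixing and anti-clustering conditions, when $n/p\to\gamma<1$. The dependence multiplies $\lmin$ by $\kappa^{2/\alpha}$, where
\[
\kappa=\inf_{\sum w_t^2=1}\ \lim_{x\to\infty}\frac{P(|\sum_tw_tX_t|>x)}{P(|X_0|>x)} .
\]
The order of $\lmin$ is the one that Han conjectured for iid entries. In Section \ref{sec:sv} we show that $\kappa=1$ for stochastic volatility models with heavy-tailed or Gaussian noise. In Section \ref{sec:garch} we show that $\kappa<1$ for Gaussian GARCH processes with positive coefficients. For Gaussian noise, then, $\lmin$ ignores volatility clustering but detects the GARCH feedback of returns into volatility. It separates processes which have the same marginal law and the same $b$. Section \ref{sec:wide} treats $p/n\to0$, where $b$ takes the place of $\kappa$. We assume throughout that $\log p\asymp\log n$. The case where $p/n$ has a limit in $(0,1]$ is not covered.

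We use standard facts on regular variation, such as Karamata's theorem, Potter's bounds and Breiman's lemma, for which we refer to \cite{Res} and \cite[Appendix]{BDM}.

\section{The smallest eigenvalue for heavy-tailed stationary processes}\label{sec:general}

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary, and let the rows of $\bX$ be independent copies of $(X_1,\dots,X_n)$. Put $\Fb(x)=P(|X_0|>x)$ and $a_t=\inf\{x:\Fb(x)\le1/t\}$ for real $t>1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. All projections are orthogonal. We assume the following.

\begin{itemize}
\item[(A1)] The law of $(X_t)$ is unchanged if the signs of any of its coordinates are reversed.
\item[(A2)] $\Fb$ is regularly varying with index $-\alpha$, where $0<\alpha<2$. For every $h$, the measures $P(x^{-1}(X_1,\dots,X_h)\in\cdot\,)/\Fb(x)$ converge vaguely, away from the origin, to a measure $\mu_h$.
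\item[(A3)] $(X_t)$ is $\beta$-mixing at a geometric rate, and there are $C,c>0$ such that
\[P(|X_0|>x,|X_t|>x)\le C\Fb(x)(e^{-ct}+x^{-c}),\qquad t\ge1,\ x\ge1.\]
\end{itemize}

Set $\theta=\alpha/2$. In polar coordinates $\mu_h=\alpha r^{-\alpha-1}dr\,\Lambda_h(d\omega)$, where $\Lambda_h$ is a finite measure on the unit sphere. It is invariant under sign changes, and $\int|\omega_t|^\alpha\Lambda_h(d\omega)=1$. For $w\in\R^h$ let
\[
K(w)=\lim_{x\to\infty}\frac{P(|\sum_tw_tX_t|>x)}{\Fb(x)}=\int|\langle w,\omega\rangle|^\alpha\Lambda_h(d\omega).
\]
By stationarity this defines $K$ on all finitely supported sequences. The total mass $b_h$ of $\Lambda_h$ is subadditive in $h$, because $\theta<1$. We define
\[
\kappa=\inf\{K(w):w\text{ finitely supported},\ |w|=1\},\qquad b=\lim_{h\to\infty}\frac{b_h}h=\inf_h\frac{b_h}h .
\]
The number $b$ is the cluster index of $(X_t^2)$; compare \cite{DH,MW}. Finally, let
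\[
c_\alpha=\frac{\theta}{1-\theta}\,\Gamma(2-\theta)^{1/\theta},\qquad
\phi_r(\tau)=\frac1{\Gamma(r)}\int_0^\infty s^{r-1}e^{-s-\tau s^\theta}ds .
\]
For $\gamma\in[0,1)$ let $\tau_\gamma\ge0$ be the unique solution of $\phi_1(\tau)=1-\gamma$, and put $m_\gamma=\phi_\theta(\tau_\gamma)$. Note that $m_0=1$.

\begin{theorem}\label{main}
Assume \textup{(A1)--(A3)}. Let $n/p\to\gamma\in[0,1)$ and $\log p=O(\log n)$. Then $0<b\le\kappa\le1$ and
\begin{equation}\label{limit}
\frac{\lmin}{a_{p/\log n}^2\log n}\toP c_\alpha(\kappa m_\gamma)^{2/\alpha}.
\end{equation}
Let $v\in\R^n$ be a unit eigenvector of $\bX^\T\bX$ for $\lmin$. If $\kappa<1$, there is $c'>0$ such that $P(\max_tv_t^2>1-c')\to0$.
\end{theorem}

The proof takes up the rest of this section. We project away the span of the large entries, which costs the factor $m_\gamma$. On the relevant vectors, what remains of $\bX^\T\bX$ is close to a block diagonal matrix with blocks of bounded size. Small deviations of these blocks produce $\kappa$.

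Constants $C,c>0$ may change from line to line. They depend only on the process and on the constants in $\log p\asymp\log n$, unless a subscript says otherwise.

\subsection*{Tail estimates}
For a level $x$ and a length $\ell$ put $z=x^{-1}(X_1,\dots,X_\ell)$ and $\xi_t=1\wedge z_t^2$. Let $z_I$ be the restriction of $z$ to a set $I$. For fixed $\delta>0$ and large $x$, Karamata's theorem gives the first of the following bounds, which implies the other two:
\begin{equation}\label{kar}
\begin{gathered}
E[1\wedge (z_t/\delta)^2]\le C\delta^{-\alpha}\Fb(x),\qquad E[z_t^2;|z_t|\le\delta]\le C\delta^{2-\alpha}\Fb(x),\\
P(|z_I|>\delta)\le C\,\#I\,\delta^{-\alpha}\Fb(x).
\end{gathered}
\end{equation}
These bounds control neighbourhoods of zero and infinity. So (A2) gives, for an interval $I$ of fixed length $h$,
\begin{equation}\label{lap}
\frac{E[1-\exp(-z_I^\T Gz_I)]}{\Fb(x)}\to\Psi_h(G):=\Gamma(1-\theta)\int(\omega^\T G\omega)^\theta\Lambda_h(d\omega),
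\end{equation}
uniformly on bounded sets of non-negative definite matrices $G$.

If $h$ divides $\ell$, we cut $\{1,\dots,\ell\}$ into intervals of length $h$, called \emph{cells}. Let $I(t)$ be the cell of $t$, and let $d(t)$ be the distance from $t$ to $\mathbb Z\setminus I(t)$. Let $I^*$ be the first cell which maximizes $|z_I|$, and put $z^*=z_{I^*}$, extended by zeros.

\begin{lemma}\label{cells}
Fix $h$, and let $x\to\infty$ with $\ell\Fb(x)\to0$.
\begin{itemize}
\item[(a)] For $\delta\in(0,1]$, uniformly in $t$,
\[E[\xi_t;|z_{I(t)^c}|>\delta]\le C\delta^{-2}\Fb(x)\big(e^{-cd(t)}+o(1)\big).\]
\item[(b)] For each $s>0$ there are numbers $\eps_h\to0$ such that, uniformly over $\ell\times\ell$ matrices $G\ge0$ with $\|G\|\le s$,
\[\Big|E[1-e^{-z^\T Gz}]-\Fb(x)\sum_I\Psi_h(G_{II})\Big|\le(\eps_h+o(1))\,\ell\Fb(x).\]
\end{itemize}
\end{lemma}

\begin{proof}
We may take $c\le1$ in (A3). For $x^{-1/2}\le\eps\le1$ we have
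\[\xi_s\xi_{s+t}\le\1\{|z_s|\wedge|z_{s+t}|>\eps\}+\eps^2(\xi_s+\xi_{s+t})\]
and $\Fb(\eps x)\le\eps^{-2}E\xi_s\le C\eps^{-2}\Fb(x)$. The choice $\eps^4=1\wedge(e^{-ct}+x^{-c/2})$ yields $E\xi_s\xi_{s+t}\le C\Fb(x)(e^{-ct/2}+x^{-c/4})$. For $t>\log^2x$ we use instead the mixing bound $E\xi_s\xi_{s+t}\le(E\xi_s)^2+Ce^{-ct}$. With a new $c$ we obtain
\begin{equation}\label{pair}
E\xi_s\xi_{s+t}\le C\Fb(x)\big(e^{-ct}+x^{-c}\1\{t\le\log^2x\}+\Fb(x)\big).
\end{equation}
Since $\1\{|z_{I^c}|>\delta\}\le\delta^{-2}\sum_{s\notin I}\xi_s$, summation gives (a).

If $t\notin I^*$ and $|z_t|>\delta$, then $|z_{I(t)^c}|>\delta$. Hence (a) and \eqref{kar} give
\[E\sum_{t\notin I^*}\xi_t\le C\ell\Fb(x)\big(\delta^{2-\alpha}+\delta^{-2}h^{-1}+o(1)\big),\]
and we take $\delta=h^{-1/4}$. The function $f(z)=1-e^{-z^\T Gz}$ satisfies $f(z)\le C_s(1\wedge|z|^2)$ and $|\nabla f(z)|\le C_s(1\wedge|z|)$. Therefore
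\[\Big|f(z)-\sum_If(z_I)\Big|\le C_s(1\wedge|z|)(1\wedge|z-z^*|)+C_s\sum_{t\notin I^*}\xi_t .\]
Now (b) follows from the Cauchy--Schwarz inequality and \eqref{lap}.
\end{proof}

\begin{remark}\label{sameb}
Take $G$ to be $s$ times the identity, round $\ell$ up and down to multiples of $h$, and let $h\to\infty$. If $\ell\to\infty$ and $\ell\Fb(x)\to0$, we get
\begin{equation}\label{rowlap}
E[1-e^{-s|z|^2}]/(\ell\Fb(x))\to\Gamma(1-\theta)bs^\theta .
\end{equation}
For $\ell=n$ and $x=a_{np}$, the continuity theorem for Laplace transforms gives \eqref{LD}. Thus our $b$ is the constant of \cite{DP}.
\end{remark}

\begin{lemma}\label{constants}
There is $c_0>0$ such that $\int\omega_t^2\Lambda_h(d\omega)\ge c_0$ for all $t\le h$, and $c_0\le b\le\kappa\le1$. For each $\kappa'<1$ there is $c'\in(0,1/2)$ such that $K(w)\ge\kappa'$ whenever $|w|=1$ and $\max_tw_t^2\ge1-c'$.
\end{lemma}

\begin{proof}
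By \eqref{pair}, $\mu_h(|z_t|>1,\sum_{|s-t|>d}z_s^2\ge1)\le Ce^{-cd}$. Also $\mu_h(|z_s|>R)=R^{-\alpha}$ for each $s$. Hence
\begin{equation}\label{tight}
\lim_{R\to\infty}\sup_{h,t}\mu_h(|z_t|>1,|z|>R)=0 .
\end{equation}
For a suitable $R$ it follows that
\[\int\omega_t^2\Lambda_h(d\omega)=\int_{|z_t|>1}(|z_t|/|z|)^{2-\alpha}\mu_h(dz)\ge\tfrac12R^{\alpha-2}=:c_0 .\]
Summing over $t$ gives $b\ge c_0$. A unit vector $w\in\R^k$ has $h-k+1$ translates $w'$ in $\R^h$. For each of them,
\[K(w)\ge\int\langle w',\omega\rangle^2d\Lambda_h=\sum_t(w'_t)^2\int\omega_t^2d\Lambda_h.\]
Since $\int\omega_t^2d\Lambda_h\le1$, summation gives $(h-k+1)K(w)\ge b_h-2k$, so $\kappa\ge b$. A coordinate vector shows that $\kappa\le1$.

Finally, given $\eps$ and $R$, we have $K(w)=\mu_h(|\langle w,z\rangle|>1)\ge\mu_h(|z_t|>1+\eps,|z|\le R)$ once $w_t^2$ is close enough to one. So the last claim follows from \eqref{tight}.
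\end{proof}

The next lemma is the usual calculation behind exponential Tauberian theorems.

\begin{lemma}\label{small}
Let $k>0$ and $f(s)=\Gamma(1-\theta)ks^\theta$.
\begin{itemize}
\item[(a)] If $x<c_\alpha k^{1/\theta}$, then $f(s)-sx>1$ for some $s>0$.
\item[(b)] Let $L=L_n\to\infty$, and let $D_n\ge0$ satisfy $L^{-1}\log Ee^{-sD_n}\to-f(s)$ for all $s>0$. If $x>c_\alpha k^{1/\theta}$, then $P(D_n\le xL)\ge e^{-(1-\eps)L}$ for some $\eps>0$ and all large $n$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $f(s)-sf'(s)=(1-\theta)f(s)$. This equals one at a point $s_0$ with $f'(s_0)=c_\alpha k^{1/\theta}$, which proves (a). For (b) choose $s<s_0$ with $f'(s)<x$. Under the law tilted by $e^{-sD_n}$, Chernoff's bound gives $D_n/L\to f'(s)$ in probability. Hence $P(D_n\le xL)\ge\exp(-L(f(s)-sf'(s)+o(1)))$.
\end{proof}

\subsection*{Independent blocks}
The constructions of this subsection are used again in Section \ref{sec:wide}, so here we assume only $\log p\asymp\log n$. Put
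\[N=n\vee p,\qquad L=\log(n\wedge p),\qquad u=a_{N/L}.\]
Then $\Fb(u)\sim L/N$. Since $\alpha<2$, Potter's bounds give $u\sqrt L=o(a_N)$.

Let $\ell\in[n/L^2,2n/L^2)$ and $g\in[L^2,2L^2)$ be powers of two. Then $\ell\Fb(u)\to0$. From now on $h$ is also a power of two. We extend the rows of $\bX$ to all times, and divide the time axis periodically into intervals of length $\ell$ separated by \emph{gaps} of length $g$. Only $O(L^4)$ of the times $1,\dots,n$ lie in gaps.

The restriction of one row to one of the intervals is called a \emph{block}. Take $J$ of the intervals, with $J\ell\sim n$. The $\beta$-mixing coefficient at lag $g$ is $o(1/(np))$. So the corresponding $p\times J\ell$ matrix can be coupled to agree, with probability tending to one, with a matrix $\tX$ whose blocks are iid copies of $(X_1,\dots,X_\ell)$. The same coupling is available for any $O(n)$ intervals separated by gaps of length at least $g$.

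We need two published norm bounds, both with universal constants. If $W$ is an $N_0\times N_0$ matrix with iid centred entries and first row $W_1$, and $1\le k\le\log N_0$, then Seginer's theorem \cite[Theorem 1.1]{Seg} gives
\begin{equation}\label{seginer}
E\|W\|^{2k}\le C^{2k}N_0\,E|W_1|^{2k}.
\end{equation}
If $B$ is a deterministic matrix with at most $2N$ rows and columns, and the $\epsilon_{it}$ are independent symmetric signs, then by \cite[Theorem 3.1 and Corollary 3.2]{BvH}
\begin{equation}\label{bvh}
E\|(\epsilon_{it}B_{it})\|\le C\Big(\max_i|B_{i\cdot}|+\max_t|B_{\cdot t}|+\max_{i,t}|B_{it}|\sqrt{\log N}\Big).
\end{equation}
The next lemma says that a sparse matrix becomes negligible when it is compressed to fixed subspaces of small dimension. Comparing trace moments with those of a smaller matrix is an idea from \cite{BvH}. Graph sums like those in the proof are studied in \cite{MS}.

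\begin{lemma}\label{compress}
Fix $h,M,q_0,\rho>0$. Let $T$ be a $p\times J\ell$ matrix with independent blocks whose laws are invariant under sign changes. Suppose that each block has at most $h$ non-zero entries, that $|T_{it}|\le M$, and that $P(T_{it}\ne0)\le q:=q_0L/N$. Then for large $n$, and all deterministic projections $\Pi,\Pi'$ of rank at most $\rho N$,
\[E\|\Pi T\Pi'\|\le ChM\Big(\frac{L}{\log(1+1/(2\rho q_0))}\Big)^{1/2}.\]
\end{lemma}

\begin{proof}
Enumerate the non-zero entries of each block and split $T$ accordingly into $h$ matrices. By this and the contraction principle, we may assume that each block is zero or a signed coordinate vector.

Replace each block by the sum of a Poisson$(1)$ number of independent copies of it. The conditional mean of this sum, given the first copy, is $1-e^{-1}$ times that copy. The new entries are independent, and each is the difference of two independent Poisson variables with a common mean at most $q/2$. By adding an independent centred matrix we make all these means equal to $q/2$. Call the result $W$. Jensen's inequality gives $E\|\Pi T\Pi'\|\le2E\|\Pi W\Pi'\|$.

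The even cumulants of $W_{it}$ equal $q$ and the odd ones vanish. Therefore
\[E\tr(\Pi W\Pi'W^\T)^k=\sum_\pi q^{\#\pi}S_\pi S'_\pi,\qquad S_\pi=\sum_{i}\prod_{r=1}^k\Pi_{i_{2r}i_{2r+1}},\quad S_\pi'=\sum_{t}\prod_{r=1}^k\Pi'_{t_{2r-1}t_{2r}} .\]
Here $\pi$ runs over the partitions of $\{1,\dots,2k\}$ into classes of even size, $i_{2k+1}=i_1$, and the multi-indices $i$ and $t$ are constant on the classes of $\pi$.

Form the multigraph whose vertices are the classes and whose edges are the pairs $\{2r,2r+1\}$. The sum $S_\pi$ factorizes over its components. All degrees are even, so each component has an Euler circuit. Give each visit of the circuit its own index. Enforce each required equality $i=i'$ by the identity $\1\{i=i'\}=E\epsilon_i\epsilon_{i'}$, using a fresh vector of independent signs each time. The factor of the component becomes $E\tr(D_1\Pi D_2\Pi\cdots D_j\Pi)$ with diagonal sign matrices $D_1,\dots,D_j$. Its modulus is at most $\rank\Pi\le N_0:=\lceil\rho N\rceil$, and the value $N_0$ is attained when $\Pi$ is the identity of size $N_0$. The same holds for $S'_\pi$. Consequently
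\[E\|\Pi W\Pi'\|^{2k}\le E\tr(W_0W_0^\T)^k\le N_0E\|W_0\|^{2k},\]
where $W_0$ is $N_0\times N_0$ with iid entries distributed as $W_{11}$.

Take $k=\lfloor\log N_0\rfloor$, so that $L/2\le k\le CL$. The squared norm of a row of $W_0$ is at most $VV^*$, where $V$ is the sum and $V^*$ the maximum of $N_0$ independent Poisson$(q)$ variables. From $P(V^*\ge j)\le N_0q^j\le N_0^{1-j/2}$ we get $\|V^*\|_{L^{2k}}\le C$. The inequality $V^{2k}\le(2k/(es))^{2k}e^{sV}$ with $s=\log(1+2k/(N_0q))$ gives $\|V\|_{L^{2k}}\le2k/s$. Now apply \eqref{seginer}.
\end{proof}

Fix $h$, $\delta\in(0,1)$ and $M>2$, and let $z=u^{-1}(X_1,\dots,X_\ell)$. Call $z$ \emph{regular} if $|z|\le M$ and $|z-z^*|\le\delta$. Put $y(z)=z^*\1\{|z^*|>\delta\}$, and let $y$ have the law of $y(z)$ given that $z$ is regular. The events
\[H_I=\{\delta<|z_I|\le M-1,\ |z_{I^c}|\le\delta\}\]
are disjoint, and on $H_I$ the vector $z$ is regular with $y(z)=z_I$. Hence, for $f\ge0$,
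\begin{equation}\label{ylower}
Ef(y)\ge\sum_IE[f(z_I);H_I].
\end{equation}

\begin{lemma}\label{decomp}
We can write $u^{-1}\tX=A+Y+\Delta$ with the following properties.
\begin{itemize}
\item[(a)] $Y$ is independent of $A$, and its blocks $y_{ij}$ are iid copies of $y$. It satisfies the hypotheses of Lemma \ref{compress} for some $q_0$. In particular $E\|Y\|=O(\sqrt L)$.
\item[(b)] $\limsup_nE\|\Delta\|/\sqrt L\le C\delta^{1-\theta}$, where $C$ does not depend on $h,\delta,M$.
\item[(c)] Let $Y_\nu$ retain only the block $\nu=(i,j)$ of $Y$. For a deterministic projection $Q$ put $\Omega=\sum_{\nu\ne\nu'}Y_\nu^\T QY_{\nu'}$. Then $\sup_QE\|\Omega\|=O(L)$ and
\[\lim_{\rho\to0}\limsup_{n\to\infty}\sup_{Q,\ \rank\Pi\le\rho N}L^{-1}E\|\Pi\Omega\Pi\|=0,\]
where $\Pi$ is a deterministic projection. The same holds with $Y^\T$ in place of $Y$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A$ consist of the irregular blocks of $u^{-1}\tX$, with zeros elsewhere. At a regular block $z_{ij}$ put $y_{ij}=y(z_{ij})$. At an irregular one let $y_{ij}$ be a fresh copy of $y$. Given $A$, the $y_{ij}$ are then iid copies of $y$. By \eqref{kar}, a block is irregular with probability at most $P(|z|>\delta)\to0$. So $P(Y_{it}\ne0)\le2P(|z_{I(t)}|>\delta)=O(L/N)$. This proves (a).

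We have $\Delta=\Delta_0-Y'$. Here $Y'$ consists of the fresh blocks, and $\Delta_0$ has the blocks $z_{ij}-y(z_{ij})$ at the regular places. Since $P(Y'_{it}\ne0)=o(L/N)$, Lemma \ref{compress} gives $E\|Y'\|=o(\sqrt L)$. The entries of $\Delta_0$ are bounded by $\delta$ and have conditionally independent symmetric signs. The squared norm of a row or column of $\Delta_0$ is a sum of independent terms in $[0,2\delta^2]$. By \eqref{kar} its mean is at most $C\delta^{2-\alpha}L$. Exponential moments show that the largest of these sums has mean at most $C\delta^{2-\alpha}L+C\delta^2\log N$. So (b) follows from \eqref{bvh}.

For (c), let $S$ contain each $\nu$ independently with probability $1/2$, and put $Y_S=\sum_{\nu\in S}Y_\nu$. Then $\Omega=4E_S[Y_S^\T QY_{S^c}]$. Given $S$, the matrices $Y_S$ and $Y_{S^c}$ are independent. If $\Pi'$ projects onto the range of $QY_{S^c}\Pi$, then $\rank\Pi'\le\rank\Pi$ and
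\[\|\Pi Y_S^\T QY_{S^c}\Pi\|\le\|\Pi'Y_S\Pi\|\,\|Y_{S^c}\| .\]
Apply Lemma \ref{compress} to the first factor given $Y_{S^c}$, and then to the second. Taking the identity for $\Pi$ bounds $E\|\Omega\|$. The transposed case is the same.
\end{proof}

\subsection*{The projection}
We return to the case $n/p\to\gamma<1$, where $N=p$ and $L=\log n$. For independent entries, the appearance of stable laws on the diagonal of the resolvent is known from \cite{BDG}. The next lemma shows that at the origin the limit law does not depend on the process.

\begin{lemma}\label{lever}
Let $B$ be a random $p\times J\ell$ matrix with $\|B-\tX\|=o_P(a_p)$, and let $Q$ be the projection onto $\ker B^\T$. Then $p^{-1}\sum_iQ_{ii}^\theta\toP m_\gamma$. Moreover, for any sequence $r_n=o(a_p)$, only $o_P(p)$ eigenvalues of $B^\T B$ lie in $[0,r_n^2]$.
\end{lemma}

\begin{proof}
For $\gamma=0$ both claims follow from $J\ell=o(p)$. Let $\gamma>0$, divide $\tX$ and $B$ by $a_p$, and fix $\eta>0$. Put
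\[R=\eta(\eta+\tX\tX^\T)^{-1},\qquad t_\eta=p^{-1}\tr\eta(\eta+\tX^\T\tX)^{-1}=p^{-1}(\tr R-p+J\ell).\]
Let $\chi$ be the first row of $\tX$, written as a column, with blocks $\chi_j$. Let $G=(\eta+\tX^\T\tX-\chi\chi^\T)^{-1}$. Then $G$ is independent of $\chi$, $\|G\|\le1/\eta$, and $R_{11}=(1+\chi^\T G\chi)^{-1}$.

Condition on $G$. By \eqref{kar}, all $|\chi_j|$ are at most $M'$ outside an event of probability $C(M')^{-\alpha}$. The vectors $\chi_j\1\{|\chi_j|\le M'\}$ are independent and centred. By (A1) their covariance matrices are diagonal, with norm $O(1/p)$. After this truncation, $\sum_{j\ne k}\chi_j^\T G_{jk}\chi_k$ has second moment $O(p^{-2}\tr G^2)=O(1/p)$. So this sum tends to zero in probability, uniformly in $G$. Applying Lemma \ref{cells}(b) to the diagonal blocks, we get
\[\big|E[e^{-s\chi^\T G\chi}\mid G]-e^{-s^\theta\tau^{(h)}}\big|\le\eps_h+o(1),\qquad \tau^{(h)}=p^{-1}\sum_I\Psi_h(G_{II})\le\Gamma(1-\theta)\eta^{-\theta},\]
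where $\eps_h\to0$ for fixed $s$ and $\eta$.

Replacing one row of $\tX$ changes $G$ and $R$ by matrices of rank at most two and bounded norm. So their diagonal blocks change by $O(1)$ in total trace norm. Approximate $\Psi_h$ and $t\mapsto t^\theta$ uniformly by Lipschitz functions. The Efron--Stein inequality then shows that $\tau^{(h)}$ and $p^{-1}\sum_iR_{ii}^\theta$ differ from their means by $o_P(1)$.

Every subsequence has a further one along which $E\tau^{(h)}$ converges for all $h$. Let $\tau$ be an accumulation point of these limits as $h\to\infty$. Along this subsequence $Ee^{-s\chi^\T G\chi}\to e^{-\tau s^\theta}$ for all $s>0$, and hence $ER_{11}^r\to\phi_r(\tau)$ for $r>0$. It follows that
\[p^{-1}\sum_iR_{ii}^\theta\toP\phi_\theta(\tau),\qquad Et_\eta\to\phi_1(\tau)-(1-\gamma).\]
Since $t_\eta\ge0$, we have $\tau\le\tau_\gamma$. On the other hand, $(\omega^\T G_{II}\omega)^\theta\ge\eta^{1-\theta}\omega^\T G_{II}\omega$ for unit vectors $\omega$. By (A1) and Lemma \ref{constants},
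\[\tau^{(h)}\ge c_0\eta^{-\theta}p^{-1}\tr(\eta G)\ge c_0\eta^{-\theta}t_\eta .\]
Therefore $\limsup_nEt_\eta\le\tau_\gamma\eta^\theta/c_0$. It also follows that $\tau\to\tau_\gamma$ as $\eta\to0$, uniformly over the subsequences.

The matrix $R$ is a corner of $-i\sqrt\eta\,(\mathcal X-i\sqrt\eta)^{-1}$, where $\mathcal X$ is the symmetric dilation of $\tX$. Replacing $\tX$ by $B$ therefore changes $R$ by at most $\eta^{-1/2}\|B-\tX\|=o_P(1)$ in norm. So the above conclusions also hold for the $R$ and $t_\eta$ built from $B$. For these we have $Q\le R$ and $\tr(R-Q)\le pt_\eta$, whence
\[0\le p^{-1}\sum_i(R_{ii}^\theta-Q_{ii}^\theta)\le t_\eta^\theta.\]
Also, at most $2pt_\eta$ eigenvalues of $B^\T B$ lie in $[0,\eta]$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The inequalities for $b$ and $\kappa$ are in Lemma \ref{constants}. Write $x(k)=c_\alpha(km_\gamma)^{1/\theta}$.

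\emph{Step 1: the upper bound.} Fix a finitely supported unit vector $w$ and $x>x(K(w))$. Consider the intervals of length $\ell$ which are contained in $\{1,\dots,n\}$. In the first one place $n^{1-o(1)}$ translates $w^{(r)}$ of $w$, separated by gaps of length $g$. Let $Q$ project onto the orthogonal complement of the columns of $\bX$ in the other intervals, and put $U^{(r)}=u^{-1}\bX w^{(r)}$. Adding to $w^{(r)}$ a vector supported on those other intervals does not decrease its norm. Therefore
\[\lmin\le u^2\min_r|QU^{(r)}|^2 .\]
By coupling we may treat $Q$ and the $U^{(r)}$ as independent. By Lemma \ref{lever} it suffices to consider deterministic $Q$ with $p^{-1}\sum_i Q_{ii}^\theta\to m_\gamma$.

Let $U=U^{(1)}$ and $D_n=\sum_iQ_{ii}U_i^2$. By \eqref{lap},
\[L^{-1}\log Ee^{-sD_n}\to-\Gamma(1-\theta)K(w)m_\gamma s^\theta .\]
Lemma \ref{small}(b) gives $P(D_n\le xL)\ge n^{-1+\eps}$. The $U_i$ are independent and symmetric, so $D_n$ is the conditional mean of $|QU|^2$ given their moduli. By Markov's inequality, for $x'>x$,
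\[P(|QU|^2\le x'L)\ge(1-x/x')n^{-1+\eps}.\]
There are $n^{1-o(1)}$ independent trials, so one succeeds with probability tending to one. Optimizing over $w$, we get
\begin{equation}\label{upper}
\lmin\le u^2L\,(x(\kappa)+o_P(1)).
\end{equation}

\emph{Step 2: the parameters for the lower bound.} Fix $\eps\in(0,1/4)$, $k\ge\kappa$ and $0<x<x_1<x(k)$. By Lemma \ref{small}(a) there are $s,\eps_1>0$ with
\[\Gamma(1-\theta)km_\gamma s^\theta-sx_1=1+3\eps_1 .\]
Given $d_0$ and $\zeta$, call a vector $w$ supported on a cell $I$ \emph{admissible} if $\sum_{d(t)\le d_0}w_t^2\le\zeta^2|w|^2$. Let $w$ be an admissible unit vector, let $0\le s'\le s$, and put $f(z)=1-e^{-s'\langle w,z\rangle^2}$.

By (A1), the conditional mean of $f(z)$ given the moduli $|z_t|$ is at most $\sum_t1\wedge sw_t^2z_t^2$. Hence \eqref{kar} and Lemma \ref{cells}(a) give, uniformly in $w$ and $s'$,
\begin{align*}
E[f(z);|z_I|\le\delta]&\le C_s\delta^{2-\alpha}\Fb(u),\\
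E[f(z);|z_{I^c}|>\delta]&\le C_s\big(\delta^{-2}e^{-cd_0}+d_0\zeta^\alpha+o(1)\big)\Fb(u),\\
E[f(z);|z_I|>M-1]&\le ChM^{-\alpha}\Fb(u).
\end{align*}
The constants do not depend on $h$. We choose the parameters in the following order. First take $\delta$ small, and in particular so small that Lemma \ref{decomp}(b) gives $\limsup_nP(\|\Delta\|>\eps\sqrt L)\le\eps$. Then take $d_0$ large and $\zeta$ small. Next take $h\ge6d_0/(\zeta\eps)^2$, and finally take $M$ large. In this way the three bounds add up to less than $\eps_1\Fb(u)/2$. By \eqref{ylower} and \eqref{lap}, for large $n$,
\begin{equation}\label{onecell}
E[1-e^{-s'\langle w,y\rangle^2}]\ge\frac Lp\big(\Gamma(1-\theta)K(w)(s')^\theta-\eps_1\big),\qquad0\le s'\le s .
\end{equation}
The parameters can be chosen to serve two pairs $(k,x)$ at once.

\emph{Step 3: reduction to a block diagonal matrix.} Extend $v$ by zeros. Averaging over the $\ell+g$ translates of our division of the time axis, we find a deterministic translate for which
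\begin{equation}\label{shift}
E\sum_{t\text{ in a gap}}v_t^2\le3g/\ell,\qquad E\sum_{d(t)\le d_0}v_t^2\le6d_0/h .
\end{equation}
Form $\tX$ from all intervals which meet $\{1,\dots,n\}$, and let $\tilde v$ be the restriction of $v$ to them. The rest of $v$ has norm $O_P(L^2n^{-1/2})$. By \eqref{kar} and Potter's bounds, the $O(L^4)$ gap columns of $\bX$ have Frobenius norm $o_P(un^{1/4})$. Hence
\[|\tX\tilde v|=\lmin^{1/2}+o_P(u).\]

Decompose $\tX$ as in Lemma \ref{decomp}, and let $Q$ now be the projection onto $\ker A^\T$. Removing the heavy part of a matrix by a projection goes back to Tikhomirov \cite{Tik2}. Since $QA=0$,
\begin{equation}\label{project}
u^{-1}\lmin^{1/2}\ge|QY\tilde v|-\|\Delta\|-o_P(1).
\end{equation}
We have $Y^\T QY=D+\Omega$. Here $D=\sum_{i,j}Q_{ii}y_{ij}y_{ij}^\T$, with $y_{ij}$ placed in the $j$-th interval. Each $y_{ij}$ is supported on one cell, so $D$ is block diagonal with respect to the cells.

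Lemma \ref{lever} applies to $B=uA$, because $\|uA-\tX\|=O_P(u\sqrt L)=o_P(a_p)$. Choose $r_n$ with $\sqrt L\ll r_n\ll a_p/u$, and let $\Pi$ be the spectral projection of $A^\T A$ for $[0,r_n^2]$. Then $\rank\Pi=o_P(p)$. By \eqref{upper} we have $|A\tilde v|=O_P(\sqrt L)$, so $|\tilde v-\Pi\tilde v|\le|A\tilde v|/r_n=o_P(1)$. Both $Q$ and $\Pi$ are functions of $A$. Applying Lemma \ref{decomp}(c) conditionally on $A$ gives $\|\Omega\|=O_P(L)$ and $\|\Pi\Omega\Pi\|=o_P(L)$. Therefore $\|D\|=O_P(L)$ and
\begin{equation}\label{diag}
|QY\tilde v|^2=\sum_Iv_I^\T Dv_I+o_P(L).
\end{equation}

\emph{Step 4: the lower bound.} Let $w$ be an admissible unit vector with $K(w)\ge k$, supported in the $j$-th interval. Given $A$, the sum $w^\T Dw=\sum_iQ_{ii}\langle w,y_{ij}\rangle^2$ has independent terms. By \eqref{onecell},
\[P(w^\T Dw\le x_1L\mid A)\le\exp\Big(L\Big(sx_1+\eps_1-\Gamma(1-\theta)ks^\theta p^{-1}\sum_iQ_{ii}^\theta\Big)\Big).\]
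By Lemma \ref{lever} the right side, which does not involve $w$, is at most $n^{-1-\eps_1}$ with probability tending to one. Take a union bound over the $O(n)$ cells and over a fixed finite net of such vectors $w\in\R^h$. The mesh of the net is arbitrary and $\|D\|=O_P(L)$. So, with probability tending to one,
\begin{equation}\label{allcells}
w^\T Dw\ge xL|w|^2\quad\text{for all admissible }w\text{ with }K(w)\ge k|w|^\alpha .
\end{equation}
For $k=\kappa$ this covers every admissible $w$.

By \eqref{shift} and the choice of $h$, the sum of $|v_I|^2$ over the cells where $v_I$ is not admissible has mean at most $\eps^2$. It therefore exceeds $\eps$ with probability at most $\eps$. Combining \eqref{project}, \eqref{diag} and \eqref{allcells}, we find that with probability at least $1-2\eps-o(1)$,
\[\big(\lmin/(u^2L)\big)^{1/2}\ge\sqrt{x(1-2\eps)}-2\eps .\]
Letting $\eps\to0$ and $x\uparrow x(\kappa)$ proves \eqref{limit}.

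\emph{Step 5: the eigenvector.} Let $\kappa<\kappa'<1$, take $c'$ from Lemma \ref{constants}, and fix $x'\in(x(\kappa),x(\kappa'))$. Use \eqref{allcells} for both $(\kappa,x)$ and $(\kappa',x')$. Suppose that $v_t^2>1-c'$ for some $t$. Outside an event of probability $2\eps+o(1)$, this $t$ lies in a cell $I$ for which $v_I$ is admissible. Moreover $|v_I|^2>1/2$ and $K(v_I)\ge\kappa'|v_I|^\alpha$. The last display then improves to
\[\big(\lmin/(u^2L)\big)^{1/2}\ge\sqrt{x(1-2\eps)+(x'-x)/2}-2\eps .\]
For small $\eps$ and $x$ close to $x(\kappa)$, this event has vanishing probability by \eqref{upper}. Since $\eps$ can be taken arbitrarily small, the proof is complete.
\end{proof}

\section{Stochastic volatility models}\label{sec:sv}

Let $X_t=\sigma_tZ_t$, where $(Z_t)$ is iid and symmetric, and $(\sigma_t)$ is a non-negative stationary sequence independent of $(Z_t)$. Then (A1) holds. The heavy tails may come from the noise, as in \cite{DP}, or from the volatility.

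\begin{theorem}\label{sv}
Assume one of the following.
\begin{itemize}
\item[(i)] $|Z_0|$ is regularly varying with index $\alpha\in(0,2)$, the sequence $(\sigma_t)$ is $\beta$-mixing at a geometric rate, and $0<E\sigma_0^{2\alpha}<\infty$.
\item[(ii)] $Z_0$ is standard normal, and $(X_t)$ satisfies \textup{(A2)} and \textup{(A3)}.
\end{itemize}
Then $\kappa=1$. Consequently, if $n/p\to\gamma\in[0,1)$ and $\log p=O(\log n)$, then $\lmin$ has the same first order asymptotics as for iid entries distributed as $X_0$.
\end{theorem}

\begin{proof}
In case (i), the multivariate Breiman lemma gives (A2), with $\mu_h$ concentrated on the axes. So $K(w)=\sum_t|w_t|^\alpha\ge|w|^\alpha$. The process inherits the mixing rate of $(\sigma_t)$, and
\[P(|X_0|>x,|X_t|>x)\le x^{-3\alpha/2}E\sigma_0^{3\alpha/2}\,(E|Z_0|^{3\alpha/4})^2 .\]
This gives (A3).

In case (ii), let $|w|=1$. Given the volatility, $\sum_t w_tX_t$ is normal with variance $\sum_t w_t^2\sigma_t^2$. The function $f(s)=1-(1+2s/x^2)^{-1/2}$ is concave, so
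\[E\big[1-e^{-(\sum w_tX_t)^2/x^2}\big]=Ef\Big(\sum_tw_t^2\sigma_t^2\Big)\ge Ef(\sigma_0^2)=E\big[1-e^{-X_0^2/x^2}\big].\]
Divide by $\Fb(x)$ and use \eqref{lap} to get $K(w)\ge1$.
\end{proof}

\begin{remark}\label{renewal}
Case (ii) allows any amount of clustering. Fix a regularly varying law with index $\alpha$ for $\sigma_0$, and fix $\varrho\in[0,1)$. Let $\sigma_t=\sigma_{t-1}$ with probability $\varrho$, and otherwise draw $\sigma_t$ afresh from this law. The $\beta$-mixing coefficients are at most $\varrho^t$, and $P(|X_0|>x,|X_t|>x)\le\varrho^t\Fb(x)+\Fb(x)^2$. So (A3) holds.

Conditioning on the times of the fresh draws and using Breiman's lemma gives (A2). It also shows that a run of length $k$ contributes $E(Z_1^2+\dots+Z_k^2)^\theta/E|Z_0|^\alpha$ to $b_h$. By the renewal theorem,
\[b=(1-\varrho)\,E(Z_1^2+\dots+Z_G^2)^\theta/E|Z_0|^\alpha,\]
where $G$ is independent of $(Z_t)$ and $P(G=k)=(1-\varrho)\varrho^{k-1}$. This is continuous in $\varrho$, equals one at $\varrho=0$, and is at most $(1-\varrho)^{1-\theta}/E|Z_0|^\alpha$. Hence $b$ takes every value in $(0,1]$, while $\kappa=1$.
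\end{remark}

\section{GARCH processes}\label{sec:garch}

We now consider the GARCH$(r,s)$ equations
\begin{equation}\label{garch}
X_t=\sigma_tZ_t,\qquad\sigma_t^2=\alpha_0+\sum_{i=1}^r\alpha_iX_{t-i}^2+\sum_{j=1}^s\beta_j\sigma_{t-j}^2,
\end{equation}
where $r\ge1$, $s\ge0$, all coefficients are positive, and $(Z_t)$ is iid standard normal. We assume that a strictly stationary solution exists and that its tail index $\alpha$ is smaller than two.

We recall some facts. The finite-dimensional distributions of $(\sigma_t,X_t)$ are regularly varying with index $\alpha$ \cite[Corollary 3.5]{BDM}. By a theorem of Boussama, $(X_t)$ is $\beta$-mixing at a geometric rate; see \cite{Lin}. The vector $V_t=(X_t^2,\dots,X_{t-r+1}^2,\sigma_t^2,\dots,\sigma_{t-s+1}^2)$ solves $V_t=A_tV_{t-1}+B_t$, where the pairs $(A_t,B_t)$ are iid, non-negative and have all moments. From \cite{BP} and \cite[Chapter 2]{FZ} we use the following.
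\begin{itemize}
\item $V_t=\sum_{k\ge0}A_t\cdots A_{t-k+1}B_{t-k}$, and $E\|A_k\cdots A_1\|^\rho\le Ce^{-ck}$ for some $\rho\in(0,\theta)$.
\item If $\sum_{i\ge1}\alpha_i+\sum_j\beta_j\le1$, then $EA_1$ has spectral radius at most one.
\item We have $\sum_j\beta_j<1$ and $\sigma_t^2\ge\sum_{j\ge1}\psi_jX_{t-j}^2$, where $\psi_j\ge0$ and $\sum_j\psi_j=\sum_{i\ge1}\alpha_i/(1-\sum_j\beta_j)$.
\end{itemize}

\begin{theorem}\label{garchthm}
Let $(X_t)$ be a stationary solution of \eqref{garch} with positive coefficients, Gaussian noise and tail index $\alpha<2$. Then \textup{(A1)--(A3)} hold and $\kappa<1$. Consequently, if $n/p\to\gamma\in[0,1)$ and $\log p=O(\log n)$, then $\lmin$ is asymptotically smaller, by the factor $\kappa^{2/\alpha}$, than for iid entries distributed as $X_0$. Moreover, $\max_tv_t^2$ stays bounded away from one in probability.
\end{theorem}

\begin{proof}
The volatility depends only on $(Z_t^2)$, so (A1) holds. It remains to check the inequality in (A3). Write $V_t=A_t\cdots A_1V_0+R_t$. Here $0\le R_t\le V_t$ coordinatewise, and $(A_t\cdots A_1,R_t)$ is independent of $V_0$. Then
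\[P(|X_0|>x,|X_t|>x)\le Ce^{-ct}E\big[(|V_0|/x^2)^\rho;|V_0|>x^2\big]+P(|V_0|>x^2/2)^2 .\]
Since $P(|V_0|>x^2)\le C\Fb(x)$, Karamata's theorem bounds this by $C\Fb(x)(e^{-ct}+\Fb(x))$.

Next we show that $\sum_j\psi_j>1$. Otherwise $E\|A_k\cdots A_1\|\le C\|(EA_1)^k\|\le e^{o(k)}$. By H\"older's inequality, $E\|A_k\cdots A_1\|^{\rho'}$ would then decay geometrically for every $\rho'\in(\rho,1)$. This gives $E|X_0|^{2\rho'}<\infty$ for all $\rho'<1$, contrary to $\alpha<2$.

Choose a finite set $S$ of lags with $\psi_j>0$ for $j\in S$ and $\sum_{j\in S}\psi_j>1$. The ratios $X_{-j}/\sigma_0$, $j\in S$, are bounded. Given $\sigma_0>x$, they converge jointly in law, as $x\to\infty$, to variables $U_j$ with $\sum_{j\in S}\psi_jU_j^2\le1$. Hence $EU_j^2<1$ for some $j\in S$.

Let $w_0=1$ and $w_{-j}=\eps$, and let all other coordinates of $w$ vanish. Then $\sum_t w_tX_t=Z_0\sigma_0+\eps X_{-j}$, and $Z_0$ is independent of $(\sigma_0,X_{-j})$. The multivariate Breiman lemma gives
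\[K(w)=E|Z_0+\eps U_j|^\alpha/E|Z_0|^\alpha,\]
with $Z_0$ independent of $U_j$. As $a\to0$,
\[E|Z_0+a|^\alpha=E\big[|Z_0|^\alpha e^{aZ_0-a^2/2}\big]=E|Z_0|^\alpha\,\big(1+\theta a^2+O(a^4)\big),\]
because $E|Z_0|^{\alpha+2}=(\alpha+1)E|Z_0|^\alpha$. Therefore
\[K(w)/|w|^\alpha=1-\theta\eps^2(1-EU_j^2)+O(\eps^4),\]
which is less than one for small $\eps$. Theorem \ref{main} gives the remaining claims.
\end{proof}

\begin{corollary}
For every GARCH process as in Theorem \ref{garchthm} there is a stochastic volatility process with Gaussian noise which has the same marginal law and the same constant $b$ in \eqref{LD}, but a strictly larger limit in \eqref{limit}.
\end{corollary}

\begin{proof}
In Remark \ref{renewal}, take the law of the GARCH volatility for $\sigma_0$, and choose $\varrho$ so that the values of $b$ agree. Now apply Remark \ref{sameb} and Theorems \ref{sv} and \ref{garchthm}.
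\end{proof}

Under the growth condition of \cite{DP}, the largest eigenvalues of these two models have the same limiting point process.

\begin{remark}
We have no closed formula for $\kappa$ in the GARCH case, but every $w$ gives an upper bound. The Gaussian ARCH$(1)$ process with $\alpha_1=\pi/2$ has $\alpha=1$ and $K(w_0,w_1)=E|w_0+w_1\sqrt{\pi/2}\,Z_0|$. The vector $(4/5,3/5)$ gives $\kappa<0.92$. So the dependence lowers the limit in \eqref{limit} by more than $15$ per cent.
\end{remark}

\section{The smallest eigenvalue in the case when $p=o(n)$}\label{sec:wide}

For $p>n$ the bottom singular vector combines different times, and so it can exploit the dependence. For $p<n$ it combines independent rows. When $p=o(n)$, this gains nothing over choosing the shortest row.

\begin{theorem}
Assume \textup{(A1)--(A3)}. Let $p/n\to0$ and $\log n=O(\log p)$. Then
\[\frac{\lmin}{a_{n/\log p}^2\log p}\toP c_\alpha b^{2/\alpha}\qquad\text{and}\qquad\frac{\lmin}{\min_i\sum_{t=1}^nX_{it}^2}\toP1 .\]
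\end{theorem}

\begin{proof}
Now $N=n$ and $L=\log p$. Since $\lmin$ is at most the smallest diagonal entry of $\bX\bX^\T$, it suffices to bound that entry from above and $\lmin$ from below.

Let $x>c_\alpha b^{1/\theta}$, and form $\tX$ from the intervals which meet $\{1,\dots,n\}$. By \eqref{rowlap} and Lemma \ref{small}(b), each row of $\tX$ has squared norm at most $xu^2L$ with probability at least $p^{-1+\eps}$. So at least $p^\eps/2$ rows do, with probability tending to one. By \eqref{kar}, the expected number of rows of $\bX$ whose part in the gaps has norm larger than $u$ is $O(L^5)$. Hence, with probability tending to one, some row of $\bX$ has squared norm at most $u^2(xL+1)$.

For the lower bound form $\tX$ from the intervals contained in $\{1,\dots,n\}$. Deleting columns can only decrease $\bX\bX^\T$. Use Lemma \ref{decomp}, and let $\Pi$ project onto the row space of $A$. For a unit vector $w\in\R^p$, projecting $\tX^\T w$ onto the complement of that space gives
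\[u^{-1}|\tX^\T w|\ge|Y^\T w|-\|Y\Pi\|-\|\Delta\| .\]
Both $\Pi$ and the identity on $\R^p$ have rank at most $p=o(N)$. Thus $\|Y\Pi\|=o_P(\sqrt L)$ by Lemma \ref{compress}. By Lemma \ref{decomp}(c), $YY^\T$ is within $o_P(L)$ in norm of the diagonal matrix with entries $D_i=\sum_j|y_{ij}|^2$.

Let $x<c_\alpha b^{1/\theta}$, and choose $s$ with $\Gamma(1-\theta)bs^\theta-sx>1$. By \eqref{ylower}, \eqref{lap}, \eqref{kar} and Lemma \ref{cells}(a),
\[\liminf_{n\to\infty}\frac JL\,E[1-e^{-s|y|^2}]\ge\Gamma(1-\theta)\frac{b_h}hs^\theta-C_s\big(\delta^{2-\alpha}+M^{-\alpha}+\delta^{-2}h^{-1}\big).\]
For any sufficiently small $\delta$ we can choose $h$ and $M$ so that the right side exceeds $1+sx$. Chernoff's bound then gives $P(D_i\le xL)=o(1/p)$. So $\min_iD_i>xL$ with probability tending to one. Letting $\delta\to0$ in Lemma \ref{decomp}(b) completes the proof.
\end{proof}

\end{document}
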